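# Forgetting the robbery: Bandit optimization without a record of one's own decisions.

Claude

*Autonomous unpublished manuscript*

## Abstract

Dani and Hayes call an online algorithm "forgetful" if its play depends on past feedback but not on its own past decisions. They show that, with full information, adaptive adversaries have no advantage against such algorithms. We ask what forgetful algorithms can do with bandit feedback, where the algorithm is left with a list of losses and no record of which decisions caused them.

Against oblivious adversaries, forgetting turns out to be almost free. On every compact decision set in $\mathbb R^d$, a forgetful algorithm achieves regret $O(d\sqrt{T\log T})$. Against adaptive adversaries, forgetful algorithms have linear regret, and we determine how much must be remembered. If the algorithm may write down $B\ge 8\log_2T$ bits besides its losses, the optimal regret for $d$ arms is
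$$\Theta\Big(\min\Big\{T,\ \sqrt{dT\log d}+T\log d\,\sqrt{d/B}\Big\}\Big).$$
For the worst decision set in $\mathbb R^d$, it is $\min\{T,\,d\sqrt T+dT/\sqrt B\}$ up to logarithmic factors.

## 1 Introduction

Bob picks his route to work by rolling dice. The time clock at his office keeps a permanent list of his travel times, but by the next morning he has forgotten both the roll and the route. Can he still do nearly as well as the best fixed route? If he must keep a diary, how long does it have to be?

Bob is playing the bandit version of online geometric optimization. In round $t$ he chooses $\mathbf x^t\in S\subset\mathbb R^d$ while an adversary chooses a cost vector $\mathbf c^t$. He then pays and observes $\ell^t=\mathbf c^t\cdot\mathbf x^t\in[0,1]$. His *regret* is
$$\sum_{t=1}^T\ell^t-\min_{\mathbf x\in S}\sum_{t=1}^T\mathbf c^t\cdot\mathbf x .$$
An *oblivious* adversary fixes the costs in advance, and an *adaptive* one sees the past decisions. Both know the algorithm. We call the algorithm *forgetful* if the distribution of $\mathbf x^t$, given the past, depends only on $\ell^1,\dots,\ell^{t-1}$.

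Bob's position looks hopeless. Suppose there are two routes. An adaptive adversary knows his list, and hence his probabilities $(p_1,p_2)$ for today. Let it fix a sign once, and draw $0/1$ costs each day with means $(\frac12,\frac12)\pm\frac12(p_2,-p_1)$. For either sign Bob sees fair coin flips, and for one sign his expected regret is at least $T/4$.

We show that no oblivious adversary can imitate this attack. To hurt Bob, it must make the routes differ. When it does, his dice leave a trace in his list of losses, and the list becomes a secret random seed.

### 1.1 Previous work.

Dani and Hayes [8] defined forgetfulness for full-information games, and used it to pass from oblivious to adaptive adversaries. This was a step in their $O(T^{2/3})$ bound for the McMahan–Blum bandit algorithm. They also proved an $\Omega(T^{2/3})$ bound for algorithms which explore at a fixed rate and discard all other observations.

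Unrestricted bandit algorithms are now well understood. Regret $O(\sqrt{dT\log|S|})$, and hence $O(d\sqrt{T\log T})$, is attainable against oblivious [5] and adaptive [20] adversaries. On the cube, $\Omega(d\sqrt T)$ is necessary even against oblivious ones [9]. For $d$ arms, the optimal regret is $\Theta(\sqrt{dT})$ against oblivious adversaries [1, 2]. Against adaptive ones it is $\Theta(\sqrt{dT\log d})$, by a recent lower bound of Bacchiocchi, Cesari and Colomboni [4]. All of these algorithms match each loss they use with the decision that caused it.

We know of no earlier study of forgetful bandit algorithms. Label-efficient prediction [1, 7] withholds losses, and memory-constrained bandits [19] charge for storing them. In our model every loss is kept for free, so those lower bounds do not apply. Repeated games with bounded entropy [11, 17] restrict a player's coin flips. We allow unlimited coin flips, and restrict only the memory of their outcomes.

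Several of our tools have precedents. Replacing randomness by a short secret index into a public table goes back to Newman [16], and is used for multiplayer bandits in [6, 10]. Gan [10] also uses the principle that an adversary who blocks a channel gives up the chance to cause regret. In those papers a player draws the index and remembers it, which ours cannot do. Random functions serve as deterministic extractors in [18]. Other borrowed ideas are credited where they are used.

### 1.2 Main results.

Throughout, $d,T\ge2$, implied constants are absolute, and $L=\min\{\ln|S|,\ d\ln T\}$.

**Theorem 1.1.** *For every $S$ there is a forgetful algorithm whose expected regret against every oblivious adversary is $O(\sqrt{dT(L+\log T)})$.*

For $|S|\ge T$ this equals the bound of [5] for algorithms with perfect recall. On the cube with $T\le2^d$, it is optimal up to a constant factor.

To measure what is needed against adaptive adversaries, we give the algorithm a private *diary* of $B$ bits, which cannot be erased (Definition 2.1). Forgetful algorithms have $B=0$.

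**Theorem 1.2.** *For every $S$ and every $B\ge8\log_2T$, there is an algorithm with a $B$-bit diary whose expected regret against every adaptive adversary is*
$$O\Big(\sqrt{dTL}+T\sqrt{dL\log d/B}\Big).$$

**Theorem 1.3.** *Let $B\ge0$. Against every algorithm with a $B$-bit diary, some adaptive adversary forces expected regret*

*(a) $\Omega\big(\min\{T,\ d\sqrt T+dT/\sqrt B\}\big)$ if $S$ is the cube $\{0,1\}^{d-1}\times\{1\}$;*

*(b) $\Omega\big(\min\{T,\ \sqrt{dT\log d}+T\log d\sqrt{d/B}\}\big)$ if $S=\{\mathbf e_1,\dots,\mathbf e_d\}$.*

| $d$ arms | Oblivious | Adaptive |
|---|---|---|
| Perfect recall | $\Theta(\sqrt{dT})$ [1, 2] | $\Theta(\sqrt{dT\log d})$ [1, 4] |
| $B$-bit diary | $O(\sqrt{dT\log T})$ | $\Theta(\sqrt{dT\log d}+T\log d\sqrt{d/B})$ |
| Forgetful | $O(\sqrt{dT\log T})$ | $\Theta(T)$ |

| Worst $S\subset\mathbb R^d$ | Oblivious | Adaptive |
|---|---|---|
| Perfect recall | $\tilde\Theta(d\sqrt T)$ [5, 9] | $\tilde\Theta(d\sqrt T)$ [9, 20] |
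| $B$-bit diary | $\tilde\Theta(d\sqrt T)$ | $\tilde\Theta(d\sqrt T+dT/\sqrt B)$ |
| Forgetful | $\tilde\Theta(d\sqrt T)$ | $\Theta(T)$ |

Table 1: Optimal regret, capped at $T$, for $B\ge8\log_2T$. Tildes hide logarithms. Entries without citations are new.

Thus, for $d$ arms and large $T$, the optimal adaptive rate requires $\Omega(T\log d)$ bits, a constant fraction of a complete record of play.

There is also a consequence for the McMahan–Blum algorithm. It needs to record only its exploration rounds, which takes $O(T^{2/3}\log T)$ bits for fixed $d$. By Theorem 1.3, every algorithm with so short a diary has regret $\Omega(T^{2/3}/\sqrt{\log T})$, however it explores and whatever it does with its other losses. By Theorem 1.1, no such statement holds for oblivious adversaries.

We do not determine the optimal adaptive regret for $0<B<8\log_2T$, or whether the factor $\sqrt{\log T}$ in Table 1 is needed. Our algorithms use fixed tables found by the probabilistic method, and we make no claims about running time.

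### 1.3 Organization of the paper.

Section 2 gives the model and the forgetful algorithm, and derives Theorem 1.1 from three inequalities. These are proved in Sections 3 and 4. Section 5 proves Theorem 1.2, and Section 6 proves Theorem 1.3. The Appendix analyzes a standard subroutine.

## 2 Problem Formulation

Let $S$ be compact and span $\mathbb R^d$. The adversary may randomize, and may play any $\mathbf c$ with $\mathbf c\cdot S\subseteq[0,1]$. We assume that some vector $\mathbf u$ has $\mathbf u\cdot\mathbf x=1$ on all of $S$. This can be arranged by appending a constant coordinate and passing to the span, which raises $d$ by at most one. For a distribution $p$ and a function $f$, we write $\langle p,f\rangle$ for the mean of $f$ under $p$.

**Definition 2.1.** An algorithm with a diary draws $\mathbf x^t$ from a distribution determined by its *record* $(\ell^1,w^1,\dots,\ell^{t-1},w^{t-1})$. It then draws an entry $w^t$, from a finite alphabet, according to a distribution determined by the record, $\mathbf x^t$ and $\ell^t$. It has a *$B$-bit diary* if $W=(w^1,\dots,w^T)$ has entropy at most $B$ bits against every adversary. The adversary does not see $W$.

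The algorithm of Theorem 1.2 meets the stricter requirement that $W$ takes at most $2^B$ values.

For the upper bounds we may assume $d\le T$, since they are trivial otherwise. Fix a barycentric spanner [3]. This is a basis $\mathbf b_1,\dots,\mathbf b_d\in S$ such that every $\mathbf x\in S$ equals $\sum_j\lambda_j\mathbf b_j$ with all $|\lambda_j|\le1$. Taking the dot product with $\mathbf u$ shows that $\sum_j\lambda_j=1$.

Let $X\subseteq S$ contain the spanner and one point from each occupied cell of a grid of side $1/(dT)$ in the coordinates $\lambda$. Then $N=|X|$ satisfies $\ln N=O(L)$. Through Section 5 we measure regret against the best point of $X$, which changes it by at most $1$.

Our black box, EW, is a version of exponential weights. In each of $m$ steps it offers a distribution $p_t$ supported on at most $d^2$ points of $X$, and receives a pair $(\hat{\mathbf x}^t,y^t)\in X\times[0,1]$. The distribution $p_t$ is a deterministic function of the earlier pairs.

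Call step $t$ *$\delta$-honest for $f_t$* if, conditioned on the past,

- $f_t$ is a fixed linear function with $f_t(X)\subseteq[0,1]$;
- $\hat{\mathbf x}^t$ has distribution $p_t$; and
- the mean of $y^t$ given $\hat{\mathbf x}^t$ is within $\delta$ of $f_t(\hat{\mathbf x}^t)$.

**Lemma 2.1.** *EW can be tuned to give either of the following guarantees.*

*(a) If all steps are $0$-honest, then*
$$\mathbf E\Big(\sum_tf_t(\hat{\mathbf x}^t)-\min_{\mathbf x\in X}\sum_tf_t(\mathbf x)\Big)\le9\sqrt{dm\ln N}.$$

*(b) Let $m\ge2$. If the pairs before step $s$ are arbitrary, and steps $s,\dots,m$ are $(1/m)$-honest, then for every $\mathbf x\in X$,*
$$\mathbf E\sum_{t\ge s}\big(f_t(\hat{\mathbf x}^t)-f_t(\mathbf x)\big)\le6\sqrt{dm(\ln(Nm)+3)}.$$

Put $\gamma=\sqrt{d/T}$ and $Q=dT$. A *string* is a sequence of elements of $\{0,1/Q,\dots,1\}$. A *table* $\Phi$ assigns a number in $[0,1]$ to every string of length less than $T$. Fix a function $\mathrm{draw}(p,\cdot)\colon[0,1]\to X$ which sends the uniform distribution to $p$.

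> **Algorithm 2.1:** FORGET$(\Phi)$
>
> Start EW with $m=T$ and tuning (b).
>
> **for** $t:=1$ **to** $T$
>
> 1. $\hat{\mathbf x}^t:=\mathrm{draw}\big(p_t,\Phi(y^1,\dots,y^{t-1})\big)$.
> 2. With probability $\gamma$, let $\mathbf x^t$ be a uniformly random $\mathbf b_j$. Otherwise $\mathbf x^t:=\hat{\mathbf x}^t$.
> 3. Play $\mathbf x^t$, observe $\ell^t$, and set $y^t:=\lfloor Q\ell^t\rfloor/Q$.
> 4. Give $(\hat{\mathbf x}^t,y^t)$ to EW, whichever point was played.

By induction, $p_t$ and $\hat{\mathbf x}^t$ are functions of $y^{<t}=(y^1,\dots,y^{t-1})$. So the algorithm is forgetful for every fixed $\Phi$. The only purpose of line 2 is to make the list of losses unpredictable.

The table must ultimately be fixed and known to the adversary, but we first analyze a partly random one. Fix a cost sequence $\mathbf c$, and let $\mathbf x^*$ be its best point in $X$. Let $V$ be a prefix-closed set of strings of length less than $T$. Give $\Phi$ arbitrary fixed values on $V$, and independent uniform values elsewhere. Let $\sigma\le T+1$ be the first $t$ with $y^{<t}\notin V$. We will prove
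$$\mathbf E\sum_{t<\sigma}(\ell^t-\mathbf c^t\cdot\mathbf x^*)\le2\sqrt{dT}\ \frac{\ln(1+|V|(Q+1))}{\ln(dT)}+2,\tag{1}$$
$$\mathbf E\sum_{t\ge\sigma}(\ell^t-\mathbf c^t\cdot\mathbf x^*)\le6\sqrt{dT(\ln(NT)+3)}+\sqrt{dT}.\tag{2}$$
Let $R(|V|)$ be the sum of the two right-hand sides. Let $\rho(\Phi,\mathbf c)$ be the expected regret for a fixed table $\Phi$. We will also prove that, for some $v=T^{O(1)}$, there is a table with
$$\sup_{\mathbf c}\rho(\Phi,\mathbf c)\le R(v)+2.\tag{3}$$
Since $R(v)=O(\sqrt{dT\ln(NT)})$, Theorem 1.1 follows. $\square$

## 3 Stolen Randomness

Call round $t$ *flat* if the costs $\mathbf c^t\cdot\mathbf b_j$ all round down to the same multiple of $1/Q$. In the spirit of the "tinted glasses" of [8], we look only at the other rounds. Each of them adds entropy to the list of losses, and a small set $V$ cannot hold much entropy.

*Proof of (1).* In a flat round, every $\mathbf x\in S$ satisfies
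$$|\mathbf c^t\cdot(\mathbf x-\mathbf b_1)|=\Big|\sum_j\lambda_j\,\mathbf c^t\cdot(\mathbf b_j-\mathbf b_1)\Big|\le d/Q=1/T.$$
So the flat rounds contribute at most $2$ in total. Every other round contributes at most $1$. Let $Z$ be the number of non-flat rounds before $\sigma$.

In a non-flat round, whatever the past, two different values of $y^t$ each have probability at least $\gamma/d=(dT)^{-1/2}$. The indicator of one of these values has mean in $[\gamma/d,1-\gamma/d]$. Hence the conditional entropy of $y^t$, in nats, is at least $(\gamma/d)\ln(d/\gamma)$. The chain rule, applied to $y^{<\sigma}$ padded with blanks, gives
$$H(y^{<\sigma})\ge\mathbf E(Z)\,\frac{\ln(dT)}{2\sqrt{dT}}.$$
But $y^{<\sigma}$ is either empty or a one-symbol extension of a member of $V$. Therefore $H(y^{<\sigma})\le\ln(1+|V|(Q+1))$. $\square$

The algorithm need not know when $\sigma$ arrives. Before then EW may have been thoroughly misled, which is why we use tuning (b).

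*Proof of (2).* Condition on the play before round $\sigma$. Since $V$ is prefix-closed, each round $t\ge\sigma$ reads a new table entry outside $V$. So $\hat{\mathbf x}^t$ has conditional distribution $p_t$. Given $\hat{\mathbf x}^t=\mathbf x$, the mean of $\ell^t$ is
$$f_t(\mathbf x)=(1-\gamma)\,\mathbf c^t\cdot\mathbf x+\frac\gamma d\sum_j(\mathbf c^t\cdot\mathbf b_j)(\mathbf u\cdot\mathbf x).$$
As $|y^t-\ell^t|\le1/T$, these steps are $(1/T)$-honest for $f_t$. Now apply Lemma 2.1(b), together with $f_t(\mathbf x^*)\le\mathbf c^t\cdot\mathbf x^*+\gamma$ and $\gamma T=\sqrt{dT}$. $\square$

## 4 One table for all cost sequences

We bound a high moment of $\rho(\Phi,\mathbf c)$ by running many copies of the algorithm on one random table. This way of proving concentration is standard (compare [14]). Here the set $V$ will consist of the entries exposed by earlier copies.

*Proof of (3).* Say that two cost vectors have the same *type* if they give every point of $X$ the same rounded cost. A type is determined by membership in the $NQ$ halfspaces $\{\mathbf c:\mathbf c\cdot\mathbf x\ge i/Q\}$, where $\mathbf x\in X$ and $1\le i\le Q$. Any $n$ halfspaces in $\mathbb R^d$ have at most $(n+1)^d$ membership patterns. So there is a set $\mathcal C$ of at most $(NQ+1)^{dT}$ cost sequences which represents every sequence of types.

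For any table, two cost sequences with the same types induce the same distribution of decisions. Their expected regrets therefore differ by at most $2T/Q\le1$.

Put $k=\lceil3T\ln(2|\mathcal C|)\rceil$, $v=kT$ and $R=R(v)$. Since $d\le T$ and $\ln N=O(d\ln T)$, we have $v=T^{O(1)}$. We may assume $R\le T$.

Fix $\mathbf c\in\mathcal C$, and give $\Phi$ independent uniform entries. Run FORGET$(\Phi)$ against $\mathbf c$ a total of $k$ times, with independent coins in line 2. Let $Y_j\ge0$ be $T$ plus the regret of run $j$. The runs are independent given $\Phi$, so
$$\mathbf E\big((T+\rho(\Phi,\mathbf c))^k\big)=\mathbf E(Y_1\cdots Y_k).$$

Condition on the first $j-1$ runs, including the entries they read. Those entries are indexed by a prefix-closed set of at most $v$ strings, and all other entries remain independent and uniform. By (1) and (2), the conditional mean of $Y_j$ is at most $T+R$. Hence $\mathbf E(Y_1\cdots Y_k)\le(T+R)^k$, and Markov's inequality gives
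$$\Pr\big(\rho(\Phi,\mathbf c)>R+1\big)\le\Big(\frac{T+R}{T+R+1}\Big)^k\le e^{-k/(3T)}\le\frac1{2|\mathcal C|}.$$
So with probability at least $1/2$, the table has regret at most $R+1$ on all of $\mathcal C$. It then has regret at most $R+2$ on every cost sequence. $\square$

**Remark 4.1.** A guarantee like Lemma 2.1(b) is unavoidable. By playing multiples of $\mathbf u$, an oblivious adversary can dictate any initial list of losses at zero regret. So a good forgetful algorithm must perform well starting from every history.

## 5 Short diaries

We now turn to adaptive adversaries. The algorithm will record one decision from each block of rounds. Recording independent random times would cost an extra logarithm of the block length per decision. We avoid this by recycling randomness, as in the generators for block decision trees of Hoza and Klivans [13].

*Proof of Theorem 1.2.* Put $D=2d^2$ and $m=\min\{T,\lfloor B/(6\log_2D)\rfloor\}$. If $m=0$ the claimed bound is trivial. Otherwise, let $n=\lceil T/m\rceil$. Pad the game with zero-cost rounds so that it has $m$ blocks of $n$ rounds. Note that $mn\le2T$.

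Given a *schedule* $\tau\in[n]^m$, run EW for $m$ steps with tuning (a), as follows. In every round of block $s$, play a fresh sample from $p_s$. In the $\tau_s$-th round of the block, write a *note*. The note consists of the position of the decision $\hat{\mathbf x}^s$ in the support of $p_s$, and a random bit $y^s$ whose mean is the loss just paid. At the end of the block, give $(\hat{\mathbf x}^s,y^s)$ to EW. There are at most $D$ possible notes.

First suppose $\tau$ is uniform. Let $f_s$ be the cost function in the chosen round of block $s$, and let $\bar f_s$ be the average cost function over the block. Step $s$ is $0$-honest for $f_s$, where the past includes $\tau_s$ and everything up to the adversary's move in that round.

The play within block $s$ is independent of $\tau_s$. Hence the expected total loss is $n\,\mathbf E\sum_sf_s(\hat{\mathbf x}^s)$. For the same reason, the terms $f_s(\mathbf x)-\bar f_s(\mathbf x)$ are martingale differences, each ranging over an interval of length $1$. Hoeffding's lemma gives
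$$\mathbf E\max_{\mathbf x\in X}\sum_s\big(f_s(\mathbf x)-\bar f_s(\mathbf x)\big)\le\sqrt{m\ln N/2}.$$
By Lemma 2.1(a), the expected regret is at most $10n\sqrt{dm\ln N}\le20T\sqrt{d\ln N/m}$.

Next we shrink the set of schedules. A *box* is a set $E_1\times\dots\times E_m\subseteq[n]^m$, and there are at most $4^T$ boxes. Draw a list of $2T^3D^{2m}$ independent uniform schedules. By Hoeffding's inequality, with probability at least $1-2\cdot4^Te^{-4T}>0$, the frequency of every box in the list is within $D^{-m}/T$ of its uniform measure. Fix such a list, and let the algorithm choose $\tau$ uniformly from it.

Fix the adversary's coins, and the coins used in each round to sample the decision and the bit. The play in block $s$ is then determined by the earlier notes, and note $s$ is determined by those notes and $\tau_s$. So the schedules producing a given sequence of notes form a box, on which the regret is a constant in $[-T,T]$. There are at most $D^m$ such boxes. Using the list therefore changes the expected regret by at most $1$.

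The algorithm writes the index of $\tau$ in its first diary entry, and this determines the times of all the notes. The number of possible diaries is at most $2T^3D^{3m}\le T^4\,2^{B/2}\le2^B$. Substituting the value of $m$ proves the theorem. $\square$

## 6 Lower bounds

The adversary in the Introduction hid the better route by shifting all costs to cancel Bob's expected gain. Against a private diary, it must forecast that gain. As in the entropy method of Neyman and Okada [17], each forecasting error reveals part of the diary, so the total error is bounded in terms of $B$.

There is a difficulty. Decisions and losses together quickly reveal the best decision, so a forecast based on both may itself leak the answer. Our adversary therefore looks at the decisions only in a secret random half of the rounds, and in those rounds it makes all costs equal.

**The adversary.** Fix a finite $S$, an algorithm with a $B$-bit diary, and $0<\Delta\le1/4$. Let $p_t$ now denote the distribution of $\mathbf x^t$ given the algorithm's record. The adversary draws a parameter $\theta$ from a prior $\pi$. In each round, it flips a fair coin to decide whether to *watch* or *attack*.

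Put $z^t=\mathbf x^t$ in a watch round and $z^t=\bot$ in an attack round. The *view* is $a^t=(z^1,\ell^1,\dots,z^t,\ell^t)$. The *forecast* $\bar p_t$ is the distribution of $\mathbf x^t$ given $a^{t-1}$ alone, with $\theta\sim\pi$. It depends only on the rules for earlier rounds, so the definition is not circular. It is the same function of the view for every $\theta$.

We will specify a *bonus* $g=g_t^\theta\colon S\to[0,1]$, determined by $\theta$ and $a^{t-1}$, such that $1-g$ is a mixture of $0/1$-valued cost functions. The costs are chosen as follows.

- When watching, play $\mathbf 0$ or $\mathbf u$ with equal probability.
- When attacking, play a sample from that mixture with probability $\Delta$. Play $\mathbf u$ with probability $\frac12-\Delta+\Delta\langle\bar p_t,g\rangle$, and otherwise play $\mathbf 0$.

In an attack round, the cost of $\mathbf x$ is a bit with mean $\frac12+\Delta(\langle\bar p_t,g\rangle-g(\mathbf x))$. Averaging over the coin,
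$$\mathbf E(\mathbf c^t\cdot\mathbf x\mid\theta,\text{past})=\tfrac12+\tfrac\Delta2\big(\langle\bar p_t,g_t^\theta\rangle-g_t^\theta(\mathbf x)\big).\tag{4}$$

Let $P_\theta$ be the distribution of the *transcript* $\omega=(z^t,\ell^t,w^t)_{t\le T}$ for a given $\theta$. Given the record before round $t$, and given that $t$ is a watch round, let $\mu_t$ be the distribution of $(\ell^t,w^t)$. Let $r_t$ be the distribution of $\mathbf x^t$ when that pair is given as well. In expectations involving $r_t$, the pair is always drawn from $\mu_t$. Define
$$J=\sum_t\mathbf E\,\mathrm{KL}(r_t\|\bar p_t),\qquad\text{with }\theta\sim\pi.$$

**Lemma 6.1.** *We have $J\le\min\{2B,\ T\ln|S|\}$. All the $P_\theta$ have the same support, and*
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le4\Delta^2\sum_t\mathbf E_\theta\,\big\langle r_t-\bar p_t,\ g_t^\theta-g_t^{\theta'}\big\rangle^2.$$

*Proof.* In a watch round, $\ell^t$ is a fair bit independent of $\mathbf x^t$ and the past. So $\mathbf x^t$ has distribution $\bar p_t$ given $(a^{t-1},\ell^t)$, and distribution $r_t$ given also $w^1,\dots,w^t$. The $t$-th term of $J$ is therefore the mutual information
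$$I(\mathbf x^t;\,w^1,\dots,w^t\mid a^{t-1},\ell^t,\text{watch}),$$
which is at most $\ln|S|$. It is also at most $2I(z^t,\ell^t;W\mid a^{t-1})$, because $z^t$ reveals the coin and equals $\mathbf x^t$ with probability $\frac12$. By the chain rule, $J\le2I(a^T;W)\le2B$.

Now condition on the transcript before round $t$. The outcome of a watch round has the same distribution for every $\theta$. In an attack round, the probability of $(\mathbf x^t,\ell^t,w^t)=(\mathbf x,\ell,w)$ is its probability in a watch round multiplied by
$$1+2\Delta(2\ell-1)\big(\langle\bar p_t,g_t^\theta\rangle-g_t^\theta(\mathbf x)\big).$$
Summing over $\mathbf x$, the probability of $(\ell,w)$ is
$$\mu_t(\ell,w)\Big(1+2\Delta(2\ell-1)\langle\bar p_t-r_t,\ g_t^\theta\rangle\Big).$$
The second factor is at least $\frac12$, so the supports agree. It also follows that the $\chi^2$-divergence between these distributions, for $\theta$ and $\theta'$, is at most
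$$8\Delta^2\,\mathbf E_{\mu_t}\langle r_t-\bar p_t,\,g_t^\theta-g_t^{\theta'}\rangle^2.$$
Attacks have probability $\frac12$ and $\mathrm{KL}\le\chi^2$, so the chain rule finishes the proof. $\square$

*Proof of Theorem 1.3(a).* Put $k=d-1$, and let $\theta$ be uniform in $\{0,1\}^k$. Let $g^\theta(\mathbf x)$ be the fraction of $j\le k$ with $x_j=\theta_j$. Then $1-g^\theta$ is the average of the $0/1$-valued cost functions $\mathbb 1[x_j\ne\theta_j]$.

Fix $j$, and let $\theta'$ be $\theta$ with bit $j$ flipped. By Pinsker's inequality,
$$\langle r_t-\bar p_t,\,g^\theta-g^{\theta'}\rangle^2\le\frac4{k^2}\min\Big\{1,\ \tfrac12\mathrm{KL}(r_t\|\bar p_t)\Big\}.$$
By Lemma 6.1, the average of $\mathrm{KL}(P_\theta\|P_{\theta'})$ over $\theta$ is at most $16\Delta^2\min\{T,B\}/k^2$. This is at most $\frac14$ if we take
$$\Delta=\min\Big\{\frac14,\ \frac{k}{8\sqrt{\min\{T,B\}}}\Big\}.$$
The average total variation distance between $P_\theta$ and $P_{\theta'}$ is then at most $\frac12$. Since $p_t$ is a function of the transcript, $\Pr(x^t_j\ne\theta_j)\ge\frac14$ for every $t$ and $j$. By (4), the expected regret against the point $(\theta,1)$ is at least $\Delta T/8$. $\square$

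Part (b) involves two separate factors of $\sqrt{\log d}$. One reflects the cost of naming an arm, and comes from inequality (5) below. The other comes from favoring many arms and withdrawing the bonus from those played too often. That device, and the comparison of two favored sets differing in one arm, appear in [4].

*Proof of Theorem 1.3(b).* Call arm $i$ *open* in round $t$ if $\bar p_t(i)\le8/d$ and $i$ was played in fewer than $4T/d$ earlier watch rounds. Let $U_t$ be the set of open arms. The parameter is a set $A\subseteq[d]$, and $g^A_t$ is the indicator of $A\cap U_t$.

In each round at most $d/8$ arms fail the first condition, and at most $d/4$ arms ever fail the second. So $|U_t|\ge5d/8$. Let $G=G(\omega)$ be the set of arms which are open in at least half the rounds. At most $d/4$ arms fail the first condition in more than half the rounds, so $|G|\ge d/2$.

We have $\mathrm{KL}(r_t\|\bar p_t)=\sum_i\phi(r_t(i),\bar p_t(i))$, where by Taylor's formula
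$$\phi(r,p)=r\ln\frac rp-r+p=(r-p)^2\int_0^1\frac{(1-s)\,ds}{p+s(r-p)}\ \ge 0.$$
For $p\le8/d$, the integral over $[0,\frac12]$ alone is at least $\frac12\ln(1+d/16)\ge(\ln d)/32$. Thus
$$\sum_{i\in U_t}(r_t(i)-\bar p_t(i))^2\le\frac{32}{\ln d}\,\mathrm{KL}(r_t\|\bar p_t).\tag{5}$$
Put $J_0=\min\{2B,T\ln d\}$. Lemma 6.1 and (5) give
$$\kappa:=\frac1d\sum_i\mathbf E_{A\sim\pi}\,\mathrm{KL}(P_A\|P_{A\cup\{i\}})\le\frac{128\,\Delta^2J_0}{d\ln d}.$$
We must force regret $\Omega(T\min\{1,\ \ln d\sqrt{d/J_0}\})$. Let $d_0$ be a sufficiently large absolute constant.

*Case 1: $d<d_0$.* Define the forecasts using the prior concentrated on $A=\emptyset$. Take $\Delta=\min\{\frac14,\frac1{128}\sqrt{d\ln d/J_0}\}$, so that $\kappa\le1/128$. The quantity
$$F_i=\sum_t\mathbb 1[i\in U_t]\,(1-p_t(i))\in[0,T]$$
is a function of the transcript, and $\frac1d\sum_iF_i\ge T(\frac58-\frac1d)\ge T/8$. By Pinsker's inequality, the total variation distance from $P_\emptyset$ to $P_{\{i\}}$ is at most $1/16$ on average over $i$. So $\mathbf E_{\{i\}}F_i\ge T/16$ for some $i$. By (4), the adversary with $A=\{i\}$ forces regret at least $\Delta T/32$. This suffices because $d$ is bounded.

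*Case 2: $d\ge d_0$ and $T<d/2$.* Here we use a simpler adversary, which gives one random arm cost $0$ and the others cost $1$ in every round. The algorithm finds that arm with probability at most $T/d$, so its expected regret is at least $T/2$.

*Case 3: $d\ge d_0$ and $T\ge d/2$.* Let $\pi$ include each arm independently with probability $d^{-1/2}$. Take $\Delta=\min\{\frac14,\frac{\ln d}{64}\sqrt{d/J_0}\}$, so that $\kappa\le(\ln d)/32$. We claim that $\Pr(A\cap G=\emptyset)\le\frac12$.

Put $\Lambda_i=P_{A\cup\{i\}}(\omega)/P_A(\omega)$. Since $\mathbf E(\ln\Lambda_i)_+\le\mathbf E\Lambda_i=1$, we have $\mathbf E\sum_i(-\ln\Lambda_i)_+\le d(\kappa+1)$. With probability at least $\frac34$, the sum $\sum_i(-\ln\Lambda_i)_+$ is therefore at most $4d(\kappa+1)$. On that event, the inequality of arithmetic and geometric means gives
$$\sum_{i\in G}\Lambda_i\ge\frac d2\,e^{-8(\kappa+1)}\ge\frac{d^{3/4}}{2e^8}.$$
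On the other hand, $\pi(A\cup\{i\})\ge d^{-1/2}\pi(A)$, and so
$$\begin{aligned}1\ge\Pr(|A\cap G|=1)&=\sum_\omega\ \sum_{A:\,A\cap G=\emptyset}\ \sum_{i\in G}\pi(A\cup\{i\})\,P_{A\cup\{i\}}(\omega)\\&\ge d^{-1/2}\,\mathbf E\Big(\mathbb 1[A\cap G=\emptyset]\sum_{i\in G}\Lambda_i\Big).\end{aligned}$$
Hence $\Pr(A\cap G=\emptyset)\le\frac14+2e^8d^{-1/4}\le\frac12$, as claimed. It follows that $\mathbf E\max_i\sum_tg^A_t(i)\ge T/4$.

The algorithm collects little bonus. The adversary's coin is independent of $g_t^A(\mathbf x^t)$, and each arm is played while open in at most $4T/d+1\le6T/d$ watch rounds. Therefore
$$\mathbf E\sum_tg_t^A(\mathbf x^t)\le2\,\mathbf E|A|\cdot\frac{6T}d=\frac{12T}{\sqrt d}.$$
By Hoeffding's lemma, replacing the costs by their conditional means (4) changes the expected cost of the best arm by at most $\sqrt{T\ln d/2}$. So the expected regret is at least
$$\frac{\Delta T}2\Big(\frac14-\frac{12}{\sqrt d}\Big)-\sqrt{T\ln d/2}.$$
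Finally, $T\ge d/2$ and $J_0\le T\ln d$ imply $\Delta T\ge\sqrt{dT}/64$. For large $d_0$, the regret is thus at least $\Delta T/10$. $\square$

## Appendix

EW is the exponential weights algorithm of [5, 9], with the bias term of [20] and the fixed-share step of [12]. The analysis is standard, and is included to cover the exact form we need.

For a distribution $p$ on $X$, let $M(p)=\sum_{\mathbf x}p(\mathbf x)\,\mathbf x\mathbf x^\top$. By the Kiefer–Wolfowitz theorem [15], some distribution $\nu$ satisfies $\mathbf x^\top M(\nu)^{-1}\mathbf x\le d$ on $X$.

The parameters are $0<\eta\le1/(4d)$ and $0\le\beta<1$. Put $\alpha=2d\eta$, and let $q_1$ be uniform on $X$. At step $t$, let $M_t=M((1-\alpha)q_t+\alpha\nu)$. By Carathéodory's theorem, we can choose $p_t$ with $M(p_t)=M_t$ and with support of size at most $d(d+1)/2+1\le d^2$. On receiving $(\hat{\mathbf x}^t,y^t)$, set
$$v_t(\mathbf x)=\mathbf x^\top M_t^{-1}\mathbf x,\qquad\hat f_t(\mathbf x)=y^t\,\mathbf x^\top M_t^{-1}\hat{\mathbf x}^t,\qquad h_t=\hat f_t-\eta v_t,$$
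$$q_{t+1}=(1-\beta)\frac{q_te^{-\eta h_t}}{\langle q_t,e^{-\eta h_t}\rangle}+\frac\beta N.$$

*Proof of Lemma 2.1.* Since $M_t\succeq\alpha M(\nu)$, we have $|\mathbf x^\top M_t^{-1}\mathbf x'|\le1/(2\eta)$ on $X$. So $|\eta\hat f_t|\le\frac12$ and $|\eta h_t|\le1$. Since $M_t\succeq\frac12M(q_t)$, we have $\langle q_t,v_t\rangle\le2d$.

Use $e^a\le1+a+a^2$ for $|a|\le1$, and telescope $\ln q_t(\mathbf x)$. For every $\mathbf x\in X$, this gives
$$\sum_{t\ge s}\big(\langle q_t,h_t\rangle-h_t(\mathbf x)\big)\le\frac1\eta\Big(\ln\frac1{q_s(\mathbf x)}+m\ln\frac1{1-\beta}\Big)+\eta\sum_{t\ge s}\langle q_t,h_t^2\rangle.\tag{6}$$

Write $\mathbf E_t$ for expectation given the past. In a $\delta$-honest step, $|\mathbf E_t\hat f_t-f_t|\le\delta/(2\eta)$ and $\mathbf E_t\hat f_t^2\le v_t$. Also, the mean of any distribution $p$ is $M(p)\mathbf u$, so $\langle p_t,f_t\rangle\le\langle q_t,f_t\rangle+\alpha$. Consequently
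$$\mathbf E_t\langle q_t,h_t^2\rangle\le(2+\eta)\langle q_t,v_t\rangle\le5d,\qquad\mathbf E_tf_t(\hat{\mathbf x}^t)\le\mathbf E_t\langle q_t,h_t\rangle+4d\eta+\frac\delta{2\eta}.\tag{7}$$

For (a), take $\beta=0$. We have $\mathbf E_te^{\eta\hat f_t}\le1+\eta f_t+\eta^2v_t$, so $\mathbf E_te^{\eta(h_t-f_t)}\le1$ at every point of $X$. Hence
$$\mathbf E\max_{\mathbf x}\sum_t\big(h_t(\mathbf x)-f_t(\mathbf x)\big)\le(\ln N)/\eta.$$
With (6) and (7), the quantity in (a) is at most $(2\ln N)/\eta+9d\eta m$.

For (b), take $\beta=1/m$. Then $q_s\ge1/(Nm)$ whatever happened earlier, and $m\ln\frac1{1-\beta}\le2$. Moreover $\mathbf E_th_t\le f_t+\delta/(2\eta)$, where $\delta=1/m$. With (6) and (7), the quantity in (b) is at most $(\ln(Nm)+3)/\eta+9d\eta m$.

Optimizing $\eta$ gives the stated bounds. If the optimal $\eta$ exceeds $1/(4d)$, the stated bound exceeds $m$ and holds trivially. $\square$
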